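\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\M}{{\cal M}}
\newcommand{\T}{{\cal T}}
\newcommand{\Mw}{{\cal M}_{\rm w}}
\newcommand{\Ms}{{\cal M}_{\rm s}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{The limits of weighted Lyapunov functions\\
for the example by Bastin and Coron on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gugat has asked whether his Lyapunov functions with hyperbolic weights are
suitable for networks. We answer this question for the $2\times2$ system of
Bastin and Coron with a constant source coefficient $\M>0$ on a finite tree
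with Kirchhoff junctions, one reflecting end, and local proportional feedback
at the other $n$ ends.

We determine the exact threshold $\Mw$ below which, for suitable gains, some
weighted $L^2$-energy is a strict Lyapunov function. On every such tree,
hyperbolic weights cover the range $\M<\frac2\pi\Mw$.

We also show that exponential stabilization with gains of modulus at most one
is possible if and only if $\M<\Ms$, where $\Ms^2$ is the spectral gap of the
tree. For rationally independent edge lengths, larger gains never stabilize.
The two thresholds satisfy $2\le \Ms/\Mw\le \pi/\arctan(1/n)$, and both
constants are best possible for each $n\ge2$. So hyperbolic weights are
optimal among all weights up to a fixed factor, whereas even the best weights
can miss the limit of stabilizability by a factor of order $n$.
\end{abstract}

\section{Introduction}

Weighted $L^2$-energies are a standard way to prove the exponential stability
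of hyperbolic systems under boundary feedback, see \cite{CAB,BC16}. In
\cite{Gu}, Gugat replaces the usual exponential weights by the hyperbolic
weights $\sqrt{\upsilon}\cosh(\psi x)\mp\sinh(\psi x)$. For an example from
\cite{BC16}, with source coefficient $\M$ on an interval of length $L$, he
obtains stability for $\M L<1/2$. His paper ends with the question whether these
weights are also suitable for networked systems.

On an interval it is known how far the bound $1/2$ can be improved. The
Riccati criterion of Bastin and Coron \cite{BC11} shows that the best weights
reach $\M L<\pi/4$. Huang, Wang and Zhou \cite{HWZ} proved by spectral
analysis that proportional feedback can stabilize exactly for $\M L<\pi$.
A necessary and sufficient stability test for $2\times2$ systems on an
interval is given in \cite{BABM}.

For networks, obstructions to stabilization were found by Gugat and Gerster
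\cite{GG} for trees of strings, and by Gugat, Huang and Wang \cite{GHW} for a
network with a cycle. Feedback laws for networks that go beyond proportional
control are studied in \cite{BAB}. To our knowledge, neither of the two sharp
thresholds has been determined for general trees.

In this paper we determine both, for trees with Kirchhoff junctions in which
one end reflects and the other $n$ ends carry a proportional feedback. The
threshold $\Mw$ for weights is given by a scalar recursion that runs from the
controlled ends to the reflecting one. Shifted and rescaled hyperbolic weights
always reach $\frac2\pi\Mw$, which on an interval is the bound of \cite{Gu}.
The threshold $\Ms$ for stabilization with gains in $[-1,1]$ is the square root
of the spectral gap of the tree. We reach it with a nonlocal strict Lyapunov
function. The two thresholds can be far apart. For a star with $n+1$ edges of
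length $L$ we find
\[
\Ms L=\frac{\pi}{2},\qquad \Mw L<\frac1{n+1}.
\]

The sections are arranged as follows. Section \ref{sec:example} introduces the
system. Section \ref{sec:weights} collects the properties of weights, in
particular at junctions. In Section \ref{sec:exist} we characterize the
existence of weights, and in Section \ref{sec:hyp} we treat hyperbolic weights.
Sections \ref{sec:stab} and \ref{sec:instab} establish the limit of
stabilizability. In Section \ref{sec:gap} we prove sharp bounds for the
quotient of the two thresholds.

\section{The example by Bastin and Coron on a tree}
\label{sec:example}

Let $\T$ be a finite tree whose edges $e$ have lengths $L_e>0$. Its vertices of
degree one are the \emph{root} $v_0$ and the \emph{controlled ends}
$v_1,\dots,v_n$, $n\ge1$. The other vertices are called \emph{junctions} and
have degree at least three. We identify the edge $e$ with $[0,L_e]$ in such a
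way that $x$ increases towards the root. At a junction, one edge begins and
$m\ge2$ edges end. Values at the junction carry the index $0$ on the former
edge and the indices $j=1,\dots,m$ on the latter ones.

We write $d(x)$ for the distance to the root, $H=\max d$, and
$\ell=\sum_eL_e$. Let $n_e$ be the number of controlled ends whose path to the
root contains $e$. Thus $n_0=\sum_jn_j$ at each junction. Integrals without
limits extend over $\T$.

Let $\M>0$. On each edge we consider
\begin{equation}\label{pde}
(\delta_+)_t+(\delta_+)_x+\M\,\delta_-=0,\qquad
(\delta_-)_t-(\delta_-)_x+\M\,\delta_+=0 .
\end{equation}
For the pressure $p=\delta_++\delta_-$ and the flow $q=\delta_+-\delta_-$ this
reads
\begin{equation}\label{pq}
p_t+q_x+\M p=0,\qquad q_t+p_x-\M q=0 .
\end{equation}
At the junctions we impose the Kirchhoff conditions
\begin{equation}\label{kirchhoff}
p_0=p_1=\dots=p_m,\qquad q_0=q_1+\dots+q_m .
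\end{equation}
With real gains $k_i$, the boundary conditions are
\begin{equation}\label{bc}
\delta_-(t,v_0)=\delta_+(t,v_0),\qquad
\delta_+(t,v_i)=k_i\,\delta_-(t,v_i)\quad(i=1,\dots,n).
\end{equation}
Equivalently, $q(v_0)=0$ and $(1+k_i)\,q(v_i)=-(1-k_i)\,p(v_i)$. For $n=1$ this
is the system from \cite{BC16} that is studied in \cite{Gu}.

Condition (\ref{kirchhoff}) says that the characteristic values that leave a
junction are obtained from the arriving ones by the orthogonal matrix
$\frac{2}{m+1}{\bf 1}{\bf 1}^\top-I$. Hence the closed loop system (\ref{pde}),
(\ref{kirchhoff}), (\ref{bc}) generates a strongly continuous semigroup on
$L^2(\T)^2$, see \cite[Appendix A]{BC16}. Exponential stability refers to this
space. A solution is called \emph{regular} if its initial state is in $H^1$ on
each edge and satisfies (\ref{kirchhoff}) and (\ref{bc}). Such initial states
are dense.

Let $H^1(\T)$ be the space of continuous functions on $\T$ that are in $H^1$ on
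each edge. The \emph{spectral gap} of $\T$ is
\[
\mu=\min\Big\{\int\varphi_x^2:\ \varphi\in H^1(\T),\ \int\varphi=0,\
\int\varphi^2=1\Big\}.
\]
It is the smallest positive eigenvalue of $-\partial_x^2$ with Kirchhoff
conditions at the junctions and Neumann conditions at all ends. We set
\[
\Ms=\sqrt\mu .
\]

\begin{remark}
On a graph with a cycle, $p=0$ together with a flow of size $e^{\M t}$ around
the cycle solves (\ref{pq}), (\ref{kirchhoff}) and vanishes at all ends. This
is why we only consider trees.
\end{remark}

\section{Definition and properties of weighted Lyapunov functions}
\label{sec:weights}

Let $h_+$ and $h_-$ be positive and continuously differentiable on each closed
edge. They may jump at the junctions. We call
\[
{\cal E}(t)=\frac12\int h_+\,\delta_+^2+h_-\,\delta_-^2
\]
a \emph{weighted Lyapunov function} if there is a $\gamma>0$ such that
${\cal E}'\le-\gamma\,{\cal E}$ for all regular solutions. Integration by parts
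gives
\[
2\,{\cal E}'=-\int\delta^\top A\,\delta-\sum_e\big[B\big]_{x=0}^{x=L_e},
\]
where $\delta=(\delta_+,\delta_-)^\top$ and
\[
A=\begin{pmatrix}-h_+'&\M(h_++h_-)\\ \M(h_++h_-)&h_-'\end{pmatrix},\qquad
B(p,q)=\frac{h_+(p+q)^2-h_-(p-q)^2}{4}.
\]
Put $r=\sqrt{h_-/h_+}$. Then ${\cal E}$ is a weighted Lyapunov function if and
only if the following conditions hold:
\begin{itemize}
\item[(W1)] $A(x)$ is positive definite at each point of each closed edge.
\item[(W2)] $r(v_0)\le1$, and $r(v_i)\ge|k_i|$ for $i=1,\dots,n$.
\item[(W3)] At each junction, $B_0\big(p,\sum_jq_j\big)\le\sum_jB_j(p,q_j)$ for
all real $p,q_1,\dots,q_m$.
\end{itemize}
Indeed, these conditions are clearly sufficient. Conversely, initial states
with support inside an edge show that $A\ge\gamma\,{\rm diag}(h_+,h_-)$.
Uniformly bounded initial states with given admissible values at one vertex,
whose supports shrink to this vertex, yield (W2) and (W3).

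Where $r<1$, we define
\[
w=\frac{1+r}{1-r}>1,\qquad\text{so that}\qquad \arctan w=\frac\pi4+\arctan r .
\]
In transmission line theory, $w$ is the standing wave ratio that belongs to the
reflection coefficient $r$. Part a) of the next lemma is the argument of
\cite{BC11}. Parts b) and c) reduce the matrix inequality (W3) to a scalar one.

\begin{lemma}\label{lem}
\textbf{a)} Condition (W1) implies $(\arctan r)'>\M$. If $h_+h_-=1$
everywhere, the converse also holds.

\textbf{b)} If (W3) holds at a junction and $r_0<1$, then $r_j<1$ for all $j$
and
\begin{equation}\label{sum}
w_0\ge w_1+\dots+w_m .
\end{equation}

\textbf{c)} Assume that at a junction we have $r_0,\dots,r_m<1$, that
(\ref{sum}) holds, and that $h_+h_-$ has the same value on all adjacent edges.
Then (W3) holds at this junction.
\end{lemma}

\textbf{Proof:}
\textbf{a)} Condition (W1) means that $h_+'<0<h_-'$ and
$-h_+'h_-'>\M^2(h_++h_-)^2$. Hence
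\[
\frac{r'}{r}=\frac12\Big(\frac{h_-'}{h_-}-\frac{h_+'}{h_+}\Big)
\ge\sqrt{\frac{-h_+'h_-'}{h_+h_-}}>\M\Big(r+\frac1r\Big),
\]
that is $r'>\M(1+r^2)$. If $h_-=r$ and $h_+=1/r$, then $-h_+'h_-'=(r'/r)^2$,
which gives the converse.

\textbf{b)} Take $p=0$, $q_j=1$ for one index $j$, and all other flows
$q_1,\dots,q_m$ equal to zero. Then (W3) gives
$(h_+-h_-)_j\ge(h_+-h_-)_0>0$, so $r_j<1$. For $r<1$ we have the factorization
\begin{equation}\label{factor}
B(p,q)=\frac{h_+-h_-}{4}\,(q+wp)\Big(q+\frac pw\Big).
\end{equation}
Now take $p=1$ and $q_j=-w_j$ for all $j$. Then each $B_j$ vanishes, so
$B_0(1,-\sum_jw_j)\le0$. By (\ref{factor}) this forces $\sum_jw_j\le w_0$.

\textbf{c)} Let $c=\frac12(w+1/w)$ and $\rho=\frac12(w-1/w)=2r/(1-r^2)>0$. Then
(\ref{factor}) becomes
\begin{equation}\label{disc}
B(p,q)=\frac{\sqrt{h_+h_-}}{2}\Big(\frac{(q+cp)^2}{\rho}-\rho\,p^2\Big).
\end{equation}
Put $\hat c=c_0-\sum_jc_j$ and $\hat\rho=\rho_0-\sum_j\rho_j$. By (\ref{sum}),
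\[
\hat\rho+\hat c=w_0-\sum_jw_j\ge0,\qquad
\hat\rho-\hat c=\sum_j\frac1{w_j}-\frac1{w_0}>0 .
\]
Thus $\hat\rho>0$ and $|\hat c|\le\hat\rho$. For $q_0=\sum_jq_j$ we have
$q_0+c_0p=\sum_j(q_j+c_jp)+\hat c\,p$, so the Cauchy--Schwarz inequality yields
\[
\frac{(q_0+c_0p)^2}{\rho_0}\le\sum_j\frac{(q_j+c_jp)^2}{\rho_j}
+\frac{\hat c^{\,2}p^2}{\hat\rho}
\le\sum_j\frac{(q_j+c_jp)^2}{\rho_j}+\hat\rho\,p^2 .
\]
In view of (\ref{disc}), this is (W3). \eop

\section{The example on a tree: A necessary and sufficient condition for the
existence of weights}
\label{sec:exist}

Given numbers $\alpha_1,\dots,\alpha_n\ge1$, we define $\bar w$ edge by edge,
starting at the controlled ends, by
\begin{equation}\label{rec}
\bar w(v_i)=\alpha_i,\qquad \bar w'=\M(1+\bar w^2)\ \text{ on the edges},\qquad
\bar w_0=\sum_j\bar w_j\ \text{ at the junctions}.
\end{equation}
On an edge we have $\bar w(x)=\tan(\arctan\bar w(0)+\M x)$. We say that
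$\bar w$ is \emph{finite} if the argument of the tangent stays below $\pi/2$ on
every closed edge. This property persists if $\M$ or the $\alpha_i$ are
decreased, and also if they are slightly increased. It holds for small $\M$ and
fails for large $\M$. Hence there is a number $\Mw\in(0,\infty)$, which depends
only on the tree and its root, such that
\[
\bar w\ \text{ is finite for }\ \alpha_1=\dots=\alpha_n=1
\quad\Longleftrightarrow\quad \M<\Mw .
\]
For a single edge of length $L$ we have $\Mw L=\pi/4$.

\begin{theorem}\label{thm:weights}
The closed loop system (\ref{pde}), (\ref{kirchhoff}), (\ref{bc}) has a
weighted Lyapunov function if and only if $|k_i|<1$ for all $i$ and the
solution of (\ref{rec}) with
\[
\alpha_i=\frac{1+|k_i|}{1-|k_i|}
\]
is finite. In particular, real gains that admit a weighted Lyapunov function
exist if and only if $\M<\Mw$.
\end{theorem}

\textbf{Proof:}
Assume (W1)--(W3). By Lemma \ref{lem} a), $r$ is strictly increasing on each
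edge. We start from $r(v_0)\le1$ and apply Lemma \ref{lem} b) at one junction
after the other, moving away from the root. This shows that $r<1$ everywhere,
except possibly at $v_0$, and that (\ref{sum}) holds at all junctions. By (W2)
we obtain $|k_i|<1$ and $w(v_i)\ge\alpha_i$.

Now we move towards the root. If $\bar w(0)\le w(0)$ on an edge $e$, then Lemma
\ref{lem} a) gives
\[
\arctan\bar w(0)+\M L_e<\frac\pi4+\arctan r(L_e)\le\frac\pi2 .
\]
So $\bar w$ is finite on $e$. If $e$ ends at a junction, we also get
$\bar w(L_e)\le w(L_e)$. By (\ref{sum}), the inequality $\bar w\le w$ then
passes through the junctions. By induction, $\bar w$ is finite.

Conversely, let $\bar w$ be finite. We increase $\M$ and all $\alpha_i$ in
(\ref{rec}) slightly, and obtain a finite solution $w>1$. Define
\[
h_+=\frac{w+1}{w-1},\qquad h_-=\frac{w-1}{w+1}.
\]
Then $h_+h_-=1$ and $r=h_-<1$, and $w(v_i)>\alpha_i$ gives $r(v_i)>|k_i|$. So
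(W2) holds. Parts a) and c) of Lemma \ref{lem} give (W1) and (W3). The last
assertion follows since the $\alpha_i$ are smallest for $k_i=0$. \eop

\section{The example on a tree: A sufficient condition for stabilizability with
hyperbolic weights}
\label{sec:hyp}

We now use on each edge $e$ the weights from \cite{Gu}, with a shift $x_e$ and
a factor $\beta_e>0$:
\begin{equation}\label{hyp}
h_\pm(x)=\beta_e\Big(\sqrt\upsilon\,\cosh\big(\psi(x-x_e)\big)
\mp\sinh\big(\psi(x-x_e)\big)\Big).
\end{equation}
The parameters $\psi$ and $\upsilon$ are the same on all edges.

Assume that $\M<\frac2\pi\Mw$ and fix $\widetilde\M\in(\M,\frac2\pi\Mw)$. Let
$\bar w$ solve (\ref{rec}) with $\frac\pi2\widetilde\M$ in place of $\M$, and
with $\alpha_i>1$ so close to $1$ that $\bar w$ is finite. Define
\[
\kappa=\frac4\pi\arctan\frac1{\bar w}\in(0,1).
\]
Then $\kappa'=-2\widetilde\M$, so on the edge $e$ we have
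$\kappa(x)=2\widetilde\M\,(x_e-x)$ for some $x_e>L_e$.

We first consider the affine weights $h_\pm=1\pm\kappa$. They satisfy (W1),
since $-h_+'=h_-'=2\widetilde\M$ and $h_++h_-=2$. Moreover, $0<r<1$ and
$w=(1+\sqrt{1-\kappa^2})/\kappa$. Hence
\[
\frac{w}{\bar w}=g(\kappa),\qquad
g(\kappa)=\frac{1+\sqrt{1-\kappa^2}}{\kappa}\,\tan\frac{\pi\kappa}4 .
\]
With $z=\pi\kappa/2$ we compute
\[
\kappa\,\frac{g'(\kappa)}{g(\kappa)}=\frac{z}{\sin z}-\frac1{\sqrt{1-\kappa^2}}.
\]
This is negative, because
\[
\frac{\sin z}{z}\ge1-\frac{\pi^2\kappa^2}{24}>1-\frac{\kappa^2}2
\ge\sqrt{1-\kappa^2}.
\]
So $g$ is strictly decreasing on $(0,1)$. At a junction we have
$\bar w_0>\bar w_j$, that is $\kappa_0<\kappa_j$. Therefore
\begin{equation}\label{strict}
w_0=g(\kappa_0)\sum_j\bar w_j>\sum_jg(\kappa_j)\,\bar w_j=\sum_jw_j .
\end{equation}

Now choose $\sqrt\upsilon=\psi/(2\widetilde\M)$. As $\psi\to0+$, the functions
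(\ref{hyp}), divided by $\beta_e\sqrt\upsilon$, converge to $1\pm\kappa$ in
$C^1([0,L_e])$. So for small $\psi$ they are positive and satisfy (W1), $0<r<1$
and $w_0>\sum_jw_j$. None of these properties depends on the factors $\beta_e$.
Since $\T$ is a tree, we can choose the factors successively, starting at the
root, such that $h_+h_-$ is continuous at all junctions. Then Lemma \ref{lem} c)
gives (W3), and (W2) holds if $|k_i|\le r(v_i)$. We have proved the following
result.

\begin{theorem}\label{thm:hyp}
If $\M<\frac2\pi\Mw$ and all $|k_i|$ are sufficiently small, the closed loop
system (\ref{pde}), (\ref{kirchhoff}), (\ref{bc}) has a weighted Lyapunov
function with hyperbolic weights of the form (\ref{hyp}).
\end{theorem}

For a single edge the assumption reads $\M L<1/2$, as in \cite{Gu}. By Theorem
\ref{thm:weights}, there is no tree on which other weights improve the bound of
Theorem \ref{thm:hyp} by more than the factor $\pi/2$.

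\section{The limit of stabilizability on a tree: Stabilization}
\label{sec:stab}

In this section let $|k_i|<1$ and $a_i=(1-k_i)/(1+k_i)>0$. On $H^1(\T)$ we
define the symmetric form
\[
Q(\varphi,\chi)=\int\big(\varphi_x\chi_x-\M^2\varphi\chi\big)
-\M\sum_{i=1}^na_i\,\varphi(v_i)\,\chi(v_i).
\]
Let $\lambda_1\le\lambda_2\le\dots$ be its eigenvalues with respect to the
scalar product of $L^2(\T)$. Since $Q(1,1)<0$, we have $\lambda_1<0$.

\begin{theorem}\label{thm:stab}
Let $|k_i|<1$ for all $i$. The closed loop system (\ref{pde}),
(\ref{kirchhoff}), (\ref{bc}) is exponentially stable if and only if
$\lambda_2>0$. In particular, it is exponentially stable if $\M<\Ms$ and
\begin{equation}\label{gains}
\M\,\ell\,\sum_{i=1}^n\frac{1-k_i}{1+k_i}<1-\frac{\M^2}{\Ms^2}.
\end{equation}
\end{theorem}

\textbf{Proof:}
We first assume $\lambda_2>0$ and construct a strict Lyapunov function.

\emph{Step 1: A potential.}
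Consider a regular solution. Since $\T$ is a tree, there is a function
$\varphi(0)\in H^1(\T)$ with $\varphi_x(0)=-q(0)$, unique up to a constant. By
(\ref{kirchhoff}) we have $p(t)\in H^1(\T)$, so we can define
$\varphi(t)\in H^1(\T)$ by
\[
\varphi_t=p+\M\varphi .
\]
By (\ref{pq}) we have $(\varphi_x+q)_t=\M(\varphi_x+q)$. Hence $\varphi_x=-q$
for all times. The other potentials of the same solution are
$\varphi+c\,e^{\M t}$, $c\in\mathbb R$. We have
$\varphi_{tt}=-q_x+\M^2\varphi$. With $y_i=\varphi_t(v_i)$, the feedback reads
$q(v_i)=-a_i\,(y_i-\M\varphi(v_i))$. So integration by parts gives
\begin{equation}\label{weak}
\int\varphi_{tt}\,\chi=-Q(\varphi,\chi)-\sum_ia_i\,y_i\,\chi(v_i)
\qquad\text{for all }\chi\in H^1(\T).
\end{equation}
We regard the functionals below as functions of
$(\varphi,p)\in H^1(\T)\times L^2(\T)$, by means of $q=-\varphi_x$ and
$\varphi_t=p+\M\varphi$. On this space we use the equivalent norm $N$ given by
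\[
N^2=\int(p^2+q^2)+\sum_i\varphi(v_i)^2 .
\]

\emph{Step 2: Three bounded quadratic forms.}
The first form is the energy
\begin{equation}\label{energy}
E=\int\varphi_t^2+Q(\varphi,\varphi)
=\int\big(p^2+q^2+2\M p\,\varphi\big)-\M\sum_ia_i\,\varphi(v_i)^2 .
\end{equation}
From (\ref{weak}) we get $E'=-2\sum_ia_i\,y_i^2$.

The second form is a multiplier of the kind that is classical for networks of
strings, see \cite{Sch}:
\[
F=\sum_e\frac1{n_e}\int_0^{L_e}d(x)\,p\,q\,dx .
\]
By (\ref{pq}) we have $(pq)_t=-\frac12(p^2+q^2)_x$, since the source terms
cancel. As $d_x=-1$, this gives
\[
F'=-\sum_e\frac1{2n_e}\int_0^{L_e}(p^2+q^2)\,dx
-\sum_e\Big[\frac{d\,(p^2+q^2)}{2n_e}\Big]_{x=0}^{x=L_e}.
\]
The root contributes nothing. The contribution of a junction is at most zero,
since $1/n_0\le\sum_j1/n_j$ and $q_0^2/n_0\le\sum_jq_j^2/n_j$. At $v_i$ we have
$q=-a_ip$ and $p=y_i-\M\varphi$. So there is a constant $C>0$ with
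\[
F'\le-\frac1{2n}\int(p^2+q^2)+C\sum_i\big(y_i^2+\varphi(v_i)^2\big).
\]

The third form compensates the terms $\varphi(v_i)^2$. Since
$\lambda_1<0<\lambda_2$, zero is not an eigenvalue of $Q$. By the Fredholm
alternative there are $\chi_i\in H^1(\T)$ with $Q(\varphi,\chi_i)=\varphi(v_i)$
for all $\varphi\in H^1(\T)$. Let
\[
J_i=\int\varphi_t\,\chi_i+\sum_{l=1}^na_l\,\varphi(v_l)\,\chi_i(v_l),\qquad
G=\sum_i\varphi(v_i)\,J_i .
\]
By (\ref{weak}) we have $J_i'=-\varphi(v_i)$. Hence
$G'=\sum_i\big(y_iJ_i-\varphi(v_i)^2\big)$.

For $W=\Lambda E+F+(C+1)\,G$ with $\Lambda>0$ we obtain
\[
W'\le-\frac{N^2}{2n}+\sum_i\Big((C-2\Lambda a_i)\,y_i^2+(C+1)\,y_iJ_i\Big).
\]
Each $|J_i|$ is bounded by a multiple of $N$. So for all sufficiently large
$\Lambda$, Young's inequality gives
\begin{equation}\label{Wdecay}
W'\le-\frac{N^2}{4n}.
\end{equation}

\emph{Step 3: Elimination of the free constant.}
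For a state $\delta\in L^2(\T)^2$, take any $\varphi\in H^1(\T)$ with
$\varphi_x=-q$ and define
\[
V(\delta)=\max_{c\in\mathbb R}\,W(\varphi+c,\,p).
\]
By (\ref{energy}), the coefficient of $c^2$ in $E(\varphi+c,p)$ is
$-\M\sum_ia_i<0$. So for large $\Lambda$ the coefficient of $c^2$ in
$W(\varphi+c,p)$ is negative as well. Then the maximum exists, and $V$ is a
bounded quadratic form on $L^2(\T)^2$.

Let $\phi_1$ be an eigenfunction of $Q$ for $\lambda_1$. As $\lambda_2>0$, the
form $Q$ is $H^1$-coercive on the functions that are $L^2$-orthogonal to
$\phi_1$. Since $Q(1,1)<0$, it follows that $\int\phi_1\ne0$. So we can choose
$c$ such that $\varphi+c$ is orthogonal to $\phi_1$. At $(\varphi+c,p)$ we then
have $E\ge\varepsilon N^2$ with a constant $\varepsilon>0$, and thus $W\ge N^2$
for large $\Lambda$. Hence $V(\delta)\ge\|\delta\|^2_{L^2}$.

Finally, let $t_1<t_2$. Among the potentials of a regular solution, choose the
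one that attains the maximum at the time $t_2$. By (\ref{Wdecay}),
\[
V(t_2)=W(t_2)\le W(t_1)-\frac1{4n}\int_{t_1}^{t_2}N^2\,dt
\le V(t_1)-\gamma\int_{t_1}^{t_2}V\,dt
\]
with a constant $\gamma>0$. So $V'\le-\gamma V$, and the system is
exponentially stable.

\emph{Step 4: Necessity.}
Now let $\lambda_2\le0$. For $s\in[0,\M]$ consider on $H^1(\T)$ the form
\[
\int\big(\varphi_x^2+(s^2-\M^2)\varphi^2\big)+(s-\M)\sum_ia_i\,\varphi(v_i)^2 .
\]
Its second eigenvalue is continuous in $s$. It equals $\lambda_2\le0$ for $s=0$
and $\mu>0$ for $s=\M$. So for some $s\in[0,\M)$ the form has a null function
$\varphi\ne0$. It satisfies $\varphi_{xx}=(s^2-\M^2)\varphi$, the Kirchhoff
conditions, $\varphi_x(v_0)=0$ and $\varphi_x(v_i)=(s-\M)\,a_i\,\varphi(v_i)$.
Thus $(p,q)=e^{st}\big((s-\M)\varphi,\,-\varphi_x\big)$ is a nonzero solution
that does not decay.

\emph{Step 5: Condition (\ref{gains}).}
If $\int\varphi=0$, then $\varphi$ has a zero, so
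$\varphi(v_i)^2\le\ell\int\varphi_x^2$. Hence
\[
Q(\varphi,\varphi)\ge\Big(1-\frac{\M^2}{\mu}-\M\,\ell\sum_ia_i\Big)\int\varphi_x^2
\]
on a subspace of codimension one. By the min--max principle, (\ref{gains})
implies $\lambda_2>0$. \eop

\begin{remark}
For a single edge, $\lambda_2>0$ means $\M L<\pi-\arctan\frac{1-k}{1+k}$. So
$V$ gives a Lyapunov proof of stabilizability up to the critical length
$\pi/\M$ found in \cite{HWZ}.
\end{remark}

\section{The limit of stabilizability on a tree: Instability}
\label{sec:instab}

We first consider gains of modulus at most one.

\begin{proposition}\label{prop:small}
Let $\M\ge\Ms$ and $|k_i|\le1$ for all $i$. Then the closed loop system has a
real eigenvalue $s\ge\sqrt{\M^2-\Ms^2}$.
\end{proposition}

\textbf{Proof:}
Let $Y$ be the space of functions $q$ that are in $H^1$ on each edge, satisfy
$q_0=\sum_jq_j$ at the junctions, and vanish at $v_0$ and at all $v_i$ with
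$k_i=1$. For $k_i\ne1$ let $b_i=(1+k_i)/(1-k_i)\ge0$. On $Y$ consider the form
\[
R_s(q)=\int\big(q_x^2+(s^2-\M^2)\,q^2\big)+(s+\M)\sum_{k_i\ne1}b_i\,q(v_i)^2 .
\]
Its lowest eigenvalue is continuous in $s$, and positive for $s>\M$.

Let $\chi$ be an eigenfunction for the spectral gap $\mu$. Then $q=\chi_x\ne0$
belongs to $Y$, vanishes at all ends, and satisfies $\int q_x^2=\mu\int q^2$.
So $R_{s_0}(q)=0$ for $s_0=\sqrt{\M^2-\mu}$. Therefore the lowest eigenvalue of
$R_s$ is zero for some $s\ge s_0$.

A corresponding eigenfunction $q$ solves $q_{xx}=(s^2-\M^2)\,q$. The natural
vertex conditions say that $q_x$ is continuous at the junctions and that
$q_x(v_i)=(s+\M)\,b_i\,q(v_i)$ if $k_i\ne1$. With $p=-q_x/(s+\M)$, the function
$e^{st}(p,q)$ solves (\ref{pq}), (\ref{kirchhoff}), (\ref{bc}). \eop

For larger gains we use the classical approach to difference equations with
independent delays through Kronecker's theorem, see \cite[Chapter 9]{HV}.

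\begin{proposition}\label{prop:large}
Let the lengths $L_e$ be linearly independent over $\mathbb Q$, and let
$|k_i|>1$ for some $i$. Then for every $\M>0$ the closed loop system has an
eigenvalue with positive real part.
\end{proposition}

\textbf{Proof:}
Let $\xi=(\delta_+(0),\delta_-(L_e))_e$ be the values that enter the edges and
$\xi^{\rm out}=(\delta_+(L_e),\delta_-(0))_e$ those that leave them. We write
(\ref{kirchhoff}), (\ref{bc}) as $\xi=K\xi^{\rm out}$. For complex $z=(z_e)_e$,
let $Z(z)$ be the diagonal matrix that multiplies both components of the edge
$e$ by $z_e$. Let $\varrho(z)$ be the spectral radius of $KZ(z)$. It is
continuous, and it is subharmonic in each variable by Vesentini's theorem
\cite{Ve}.

We claim that $\varrho(\theta)>1$ for some $\theta$ with $|\theta_e|=1$ for all
$e$. For $n=1$ we have $\varrho(1)=\sqrt{|k_1|}>1$. For $n\ge2$, let
$e_1,\dots,e_\nu$ be the path from $v_i$ to the root. Define $z$ by
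\[
z_{e_1}^2=-1/k_i,\qquad z_{e_2}=\dots=z_{e_{\nu-1}}=1,\qquad z_{e_\nu}^2=-1,
\]
and $z_e=0$ off the path. Then $\xi=KZ(z)\xi$ has a nonzero solution that is
supported on the path, with $p=0$ and $q=1$ at the junctions of the path. So
$\varrho(z)\ge1$.

Let $\tilde z$ be obtained from $z$ by replacing $z_{e_1}$ by $0$. Suppose that
$KZ(\tilde z)\xi=\lambda\xi$ with $|\lambda|\ge1$. Nothing arrives at the
controlled ends, and all other vertices act isometrically. Hence
$|\lambda|\,|\xi|=|Z(\tilde z)\xi|$, so $\xi$ vanishes on every edge with
$\tilde z_e=0$. By (\ref{kirchhoff}), it then vanishes successively on
$e_2,\dots,e_\nu$. Thus $\varrho(\tilde z)<1$.

Since $|z_{e_1}|<1$, the strong maximum principle in the variable $z_{e_1}$
gives a point with $|z_{e_1}|=1$ and $\varrho>1$. The maximum principle in the
other variables proves the claim.

By continuity, $\varrho\big((\theta_ee^{-\sigma L_e})_e\big)=1$ for some
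$\sigma>0$. After multiplying all $\theta_e$ by a common factor of modulus one,
we may assume that the entire function
\[
\Delta(s)=\det\Big(I-KZ\big((\theta_ee^{-sL_e})_e\big)\Big)
\]
vanishes at $\sigma$. It is not identically zero, since $\Delta(s)\to1$ as
$s\to+\infty$.

For solutions of (\ref{pde}) with time dependence $e^{st}$ we have
$\xi^{\rm out}=Z_\M(s)\,\xi$, where $Z_\M(s)$ consists of the blocks
\[
\frac1{C_e+sS_e}\begin{pmatrix}1&-\M S_e\\-\M S_e&1\end{pmatrix},\qquad
C_e=\cosh(\eta L_e),\quad S_e=\frac{\sinh(\eta L_e)}{\eta},\quad
\eta^2=s^2-\M^2 .
\]
As ${\rm Im}\,s\to\infty$ with bounded ${\rm Re}\,s$, such a block differs from
$e^{-sL_e}I$ by $o(1)$. By Kronecker's theorem there are $t_l\to\infty$ with
$e^{-{\rm i}t_lL_e}\to\theta_e$ for all $e$. Then
$\det(I-KZ_\M(s+{\rm i}t_l))\to\Delta(s)$ locally uniformly. Hurwitz's theorem
yields eigenvalues whose real parts tend to $\sigma$. \eop

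Together with Theorem \ref{thm:stab}, the two propositions give the limit of
stabilizability.

\begin{theorem}\label{thm:limit}
Gains $k_1,\dots,k_n\in[-1,1]$ for which the closed loop system (\ref{pde}),
(\ref{kirchhoff}), (\ref{bc}) is exponentially stable exist if and only if
$\M<\Ms$. If the edge lengths are linearly independent over $\mathbb Q$, the
same holds for gains in $\mathbb R$.
\end{theorem}

\section{The gap between the two limits}
\label{sec:gap}

We now determine how much is lost if only weighted Lyapunov functions are used.

\begin{theorem}\label{thm:gap}
For every tree with $n$ controlled ends we have
\[
2\ \le\ \frac{\Ms}{\Mw}\ \le\ \frac{\pi}{\arctan(1/n)} .
\]
For $n=1$ the quotient equals $4$. For each $n\ge2$, neither bound can be
improved.
\end{theorem}

\textbf{Proof:}
\emph{The lower bound.}
Let $\M<\Mw$, let $\bar w$ solve (\ref{rec}) with $\alpha_i=1$, and put
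$\rho=\frac12(\bar w-1/\bar w)$. Then $\rho'=2\M(1+\rho^2)$, $\rho(v_i)=0$ for
$i\ge1$, and $\rho_0\ge\sum_j\rho_j$ at the junctions. For $\varphi\in H^1(\T)$
with $\varphi(v_0)=0$ we therefore get
\[
0\le\int(\varphi_x+2\M\rho\,\varphi)^2
=\int(\varphi_x^2-4\M^2\varphi^2)+2\M\sum_e\big[\rho\,\varphi^2\big]_{x=0}^{x=L_e}
\le\int(\varphi_x^2-4\M^2\varphi^2).
\]
Let $\chi$ be an eigenfunction for $\mu$ and take $\varphi=\chi-\chi(v_0)$.
Since $\int\chi=0$, we obtain
\[
\mu\int\chi^2=\int\varphi_x^2\ge4\M^2\int\varphi^2\ge4\M^2\int\chi^2 .
\]
Letting $\M\to\Mw$ gives $\Ms\ge2\Mw$.

\emph{The upper bound.}
We first recall why $\Ms\le\pi/H$. This is contained in the diameter bound of
\cite{Ro}. Let $q=\sin(\pi d/H)$ on a path of length $H$ from a controlled end
to the root, and $q=0$ elsewhere. Let $\varphi\in H^1(\T)$ satisfy
$\varphi_x=q$ and $\int\varphi=0$. Then
\[
\|q\|^2_{L^2}=-\int\varphi\,q_x\le\frac{\|q\|_{L^2}}{\Ms}\,\|q_x\|_{L^2}
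=\frac{\pi}{\Ms H}\,\|q\|_{L^2}^2 .
\]

It remains to show that $\Mw H\ge\arctan(1/n)$. Let $\M H<\arctan(1/n)$ and
define on the edge $e$
\[
u(x)=\tan\big(\arctan n_e+\M\,(H-d(x))\big).
\]
The argument is less than $\pi/2$. We have $u'=\M(1+u^2)$ and $u(v_i)\ge1$ for
$i\ge1$. At a junction put $\tau=\tan(\M(H-d))\in[0,1/n)$. On each adjacent
edge we have there
\[
u=n_e\,f(n_e),\qquad f(y)=\frac{1+\tau/y}{1-\tau y}.
\]
On $[1,n]$ the function $f$ is nondecreasing, since
\[
\frac{f'(y)}{f(y)}=\frac{\tau}{1-\tau y}-\frac{\tau}{y^2+\tau y}\ge0 .
\]
As $n_0=\sum_jn_j$, this gives $u_0\ge\sum_ju_j$. By induction towards the root,
the solution of (\ref{rec}) with $\alpha_i=1$ satisfies $\bar w\le u$. So it is
finite, that is $\M<\Mw$.

\emph{Sharpness.}
For $n=1$ we have $\Ms L=\pi$ and $\Mw L=\pi/4$. For $n\ge2$, consider the star
whose root edge has length $L_0$ and whose other $n$ edges have length $L_1$. By
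(\ref{rec}), $\Mw$ is the unique solution in $(0,\pi/(4L_1))$ of
\begin{equation}\label{star}
\arctan\Big(n\tan\big(\tfrac\pi4+\Mw L_1\big)\Big)+\Mw L_0=\frac\pi2 .
\end{equation}

Let $L_0=1$ and $L_1\to0$. Then $\Mw\to\arctan(1/n)$. By Nicaise's inequality
\cite{Ni}, every connected compact metric graph of total length $\ell$ has
$\mu\ge\pi^2/\ell^2$. So $\Ms\ge\pi/(1+nL_1)$, and the quotient tends to the
upper bound.

Now let $L_1=1$ and $L_0\to0$. Then $\Mw\to\pi/4$. The test function that
equals $\cos(\pi x/2)$ on one controlled edge, $-\cos(\pi x/2)$ on another, and
zero elsewhere shows that $\Ms\le\pi/2$. So the quotient tends to $2$. \eop

\begin{remark}
A large gap does not require short edges. For the star with $L_0=L_1=L$ and
$n\ge2$, the eigenvalues $\omega^2$ of the Laplacian are given by
$\sin(\omega L)\cos(\omega L)=0$. So $\Ms L=\pi/2$ for every $n$. On the other
hand, (\ref{star}) shows that $\tau=\tan(\Mw L)$ solves $n\tau^2+(n+1)\tau=1$.
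Hence $\Mw L<1/(n+1)$.
\end{remark}

\section{Conclusions}

For the example by Bastin and Coron on trees with one reflecting end, the
question from \cite{Gu} has an answer in two parts. Hyperbolic weights carry
over to every such tree and reach at least the fraction $2/\pi$ of the range of
all weights. That range, however, is at most half of the range in which the
system can be stabilized, and the fraction can be arbitrarily close to
$\arctan(1/n)/\pi$. The nonlocal Lyapunov function of Section \ref{sec:stab}
covers the whole range $\M<\Ms$.

We do not claim that the constant $2/\pi$ is optimal for the family
(\ref{hyp}). We also leave open whether, for rationally dependent edge lengths,
gains of modulus greater than one can stabilize the system for some
$\M\ge\Ms$.

\end{document}
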